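# An Exact Learning Curve for the Many-Strategy Simplex Game with Alternating Updates and a Return Penalty

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the simplex game, $N$ wireless users respond to a broadcast signal through $S$ random preprogrammed strategies each, and learn which one to use. We compute how efficient they become, and how fast, when $N$ and $S$ both grow and the number of signals is of order $N\log S$. Users take turns at exponential learning on signal-averaged payoffs, with small steps, high learning rates and Gaussian initial scores. They also penalize returns to abandoned strategies, by an amount that may vanish with the step size. We prove that, on every bounded time interval, their frustration follows an explicit curve which depends on the network through one parameter. The curve tends to the frustration of the *least* efficient approximate pure equilibria, among those in which macroscopic load imbalances are negligible, although strictly better equilibria exist. Along the curve, the mean incentive to deviate decays only like $1/\log t$.

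*Index Terms*—Wireless networks, price of anarchy, exponential learning, fictitious play, minority game, ageing

## I. Introduction

WHEN selfish users share several wireless nodes, the network's performance depends on which equilibrium they learn and on how long this takes. To study the matter, Mertikopoulos and Moustakas [1] introduced the *simplex game*, a multi-node version of the minority game [2], [3]. They argued that exponential learning quickly finds the most efficient equilibrium. They therefore replaced the dynamical problem with a ground-state calculation, which they carried out with replicas.

However, even the two-node game has a very large number of equilibria, and its replica symmetry is broken [4]. An increasing potential does not tell us where the users end up. Generating functionals give non-rigorous descriptions of minority game dynamics [5]. On the rigorous side, multiplicative updates are known to approach pure equilibria in generic congestion games [6], and their basins of attraction have been computed in special games [7]. There are also exponential lower bounds on the convergence time of fictitious play [8] and of regularized learning [9], obtained on specially constructed instances. These results do not give the efficiency that learning attains in a large random game.

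We determine this efficiency, as a function of time, for users with many strategies. The learning rule is given in section II. It differs from that of [1] in four ways: users move in turn, they observe signal-averaged payoffs, their initial scores are random, and they discourage "ping-pong" with a small penalty on abandoned strategies. The learning rates are at least a constant times $\log S$. We let the game grow first, then the step size vanish, and the time horizon grow last.

In this regime, *the frustration follows the solution of a two-dimensional differential equation* (theorem 3). The node strengths do not appear in it, and the numbers of nodes and signals enter through a single product, as [1] predicted for the ground state. The long-run behavior is the reverse of the one proposed there. *The curve approaches the worst frustration that a diffuse pure equilibrium can have* (proposition 5), where "diffuse" excludes macroscopic load imbalances. Moreover, *it needs time $e^{\Theta(1/\varepsilon)}$ to bring the mean incentive to deviate below $\varepsilon$* (corollary 4).

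The closest precedents come from random optimization. Gamarnik and Li [10] showed that alternating local search for a large Gaussian submatrix stops at the value of a typical local maximum, and that a greedy construction does better by a factor $4/3$. We use the same kind of greedy benchmark. Cugliandolo and Kurchan [11] predicted that glassy dynamics age at a threshold of marginally stable states; rigorous results for spherical spin glasses include [12], [13]. We know of no earlier exact, rigorous learning curve with ageing for a random potential game.

The proof passes to a deterministic "ideal" game. Section IV bounds from below the rate at which its users gain efficiency. Section V bounds from above the efficiency that their history makes available, and shows that the two bounds force the trajectory. The probabilistic estimates are in the appendices. We write $x_+=\max(x,0)$, and "w.h.p." means with probability tending to one.

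## II. The Game and the Learning Rule

Fix $B\ge2$ nodes with strengths $y_r>0$ that sum to one. As in [1], represent them by vectors $\mathbf q_r\in\mathbb R^{B-1}$ with $\mathbf q_r\cdot\mathbf q_l=-1+\delta_{rl}/y_r$. A *strategy* $c=(c^1,\dots,c^M)$ assigns a node to each of $M$ signals. Each of $N$ users has $S$ strategies. All entries are independent and equal $\mathbf q_r$ with probability $y_r$. They are bounded, with mean zero and identity covariance [1, lemmas 2 and 17]; we need nothing else about them.

Put $d=M(B-1)$ and $\langle X,X'\rangle=d^{-1}\sum_mX^m\cdot X'^m$, with norm $\|\cdot\|$. We index all strategies by a single letter $s$. The subscript $-i$ removes the contribution of user $i$, who will always be the owner of the strategy under discussion.

*Definition 1:* If each user $i$ holds strategy $s_i$, the *aggregate bet* is $b=N^{-1/2}\sum_ic_{s_i}$ and the *frustration* is $R=\|b\|^2$. The *payoff* of strategy $s$ is
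$$W_s=-\|c_s\|^2+f_s,\qquad f_s=-\sqrt N\,\langle c_s,b_{-i}\rangle .$$
The *gap* $G$ is the average over users of $\max_sW_s-W_{s_i}$, the maximum running over the user's own strategies.

Here $W_s$ is the signal-averaged payoff of [1], multiplied by $N/(B-1)$. Profiles with $G=0$ are the pure constrained correlated equilibria of [1]. We work in the regime
$$N,S\to\infty,\qquad \frac{2N\log S}{M(B-1)}\to k^2,\qquad 0<k<\infty, \tag{1}$$
with no condition on the relative growth of $N$ and $S$. We also write $k$ for its finite-size value. By Hoeffding's inequality, w.h.p. $\|c_s\|^2=1+o(1)$ for all $s$. Hence the average of $f_{s_i}$ is $1-R+o(1)$, and uncoordinated users have $R\approx1$.

*Definition 2:* Fix a step $h>0$, a penalty $\zeta\in(0,\infty]$ and learning rates $\Gamma_i\in[3k^{-1}\log S,\infty]$. Turn $n>-N$ takes place at time $t=nh/N$ and belongs to user $n \bmod N$. For $t\le0$, the scores $U_s(t)=U_s(0)$ are independent centered Gaussians of variance $N/d$. At a turn $t>0$, the mover updates all of its scores against the current profile:
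$$U_s(t)=U_s(t-h)+hW_s(t).$$
At every turn, the mover then picks $s$ with probability proportional to
$$\exp\big[\Gamma_i\big(U_s(t)-\zeta\,\mathbf 1\{s\text{ is abandoned}\}\big)\big],$$
and holds it until its next turn. A strategy is *abandoned* if it was held earlier but is not held at present.

The initial scores have the spread of one time unit of payoffs. For $\Gamma_i=\infty$ the mover picks a maximizer; apart from the penalty, this is Brown's alternating fictitious play [14] with random priors.

## III. Anarchy and Efficiency

The curve that we are after is given by
$$\Lambda_*'=v_*,\qquad v_*'=\frac{(1-kv_*-v_*^2)^2}{2\Lambda_*},\qquad \Lambda_*(0)=1,\quad v_*(0)=0. \tag{2}$$
We set
$$R_*=1-kv_*,\qquad a_*=\tfrac12(R_*-v_*^2),\qquad \mu(t)=\exp\int_0^t\frac{a_*v_*}{\Lambda_*}.$$

Let $Q_t(u)$ be the fraction of users whose strategy at time $t$ was first chosen by time $u$. To measure how much frustration comes from macroscopic imbalances, put
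$$\eta(X)=\frac1M\sum_m|X^m|^2\min\big(1,|X^m|/\sqrt N\big).$$
Profiles with $\eta(b)=o(1)$ will be called *diffuse*. This includes all profiles of bounded frustration that place $(y_r+o(1))N$ users on node $r$ at every signal, which is the range where the linearized payoffs of [1] approximate the throughput.

*Theorem 3 (Learning Curve):* For all $k,T>0$ there are $h_0,C>0$ with the following property. Let the users follow definition 2 with fixed $h\le h_0$ and $\zeta\ge Ch^{1/4}$. Then, w.h.p. in the regime (1), uniformly over $t\in[0,T]$, the profile is diffuse and
$$|R(t)-R_*(t)|+\Big|G(t)-\big(k\sqrt{R_*(t)}+R_*(t)-1\big)\Big|\le Ch^{1/4},$$
$$\int_0^t\Big(Q_t(u)-\big(1-a_*(u)\big)\frac{\mu(u)}{\mu(t)}\Big)^2du\le C\sqrt h .$$
Moreover, only $o(N)$ users return to an abandoned strategy by time $T$.

So a fraction $a_*(t)$ of the users hold very recent strategies, while the others give up theirs at the rate $\mu'/\mu$, regardless of age. We defer the proof and first examine where the curve leads. Let
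$$v_\infty=\tfrac12\big(\sqrt{k^2+4}-k\big),\qquad R_\infty=v_\infty^2=1-kv_\infty .$$

*Corollary 4 (Logarithmic Ageing):* The functions $R_*$ and $a_*$ are positive and decreasing. As $t\to\infty$,
$$R_*(t)-R_\infty\sim\frac{2(1-R_\infty)}{(k^2+4)\log t},\qquad k\sqrt{R_*(t)}+R_*(t)-1\sim\frac{k}{\sqrt{k^2+4}\,\log t},$$
and $\mu(t)=(\log t)^{\beta+o(1)}$ with $\beta=v_\infty/\sqrt{k^2+4}$.

*Proof:* The function $v_*$ increases and stays below the fixed point $v_\infty$. Taking it as the independent variable gives
$$\log\Lambda_*=\int_0^{v_*}\frac{2x\,dx}{(1-kx-x^2)^2},\qquad \log\mu=\int_0^{v_*}\frac{x\,dx}{1-kx-x^2}.$$
Since $\Lambda_*\to\infty$, we get $v_*\to v_\infty$ and $\Lambda_*\sim v_\infty t$. Near $v_\infty$ we have $1-kx-x^2\sim\sqrt{k^2+4}\,(v_\infty-x)$, so $v_\infty-v_*\sim2v_\infty/((k^2+4)\log t)$. The claims follow by substitution. ∎

The limit $R_\infty$ has a static meaning.

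*Proposition 5:* In the regime (1), the following hold w.h.p.

(i) Every pure profile with $G<1/2$ has $R\le R_\infty+G+C\eta(b)+o(1)$, where $C$ depends only on $k$ and the node strengths.

(ii) Some exact pure equilibrium has $R\le R_g+o(1)$, where $R_g<1/(4k^2)$ solves $\int_0^{R_g}(1-2k\sqrt x)^{-1}dx=1$. Furthermore, $R_g<R_\infty$.

The two parts are proved in appendices A and B. Theorem 3 produces diffuse profiles with arbitrarily small gap and frustration arbitrarily close to $R_\infty$. Hence $R_\infty$ *is the pessimistic price of anarchy over diffuse approximate pure equilibria, and the learning curve converges to it.*

For example, $k=1$ gives $R_\infty\approx0.382$ and $R_g\approx0.224$. The replica formula of [1] becomes $(1-k)_+^2$ in the regime (1), so it vanishes at this point.

## IV. Evolution in the Ideal Game

### A. Removing the Randomness

A strategy is *born* at the time $u_s$ when it is first chosen. We write $s<s'$ if $s$ is born first. Let $p_s(t)$ indicate that $s$ is held after turn $t$, and put
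$$P_s(t)=h\sum_{l\ge0:\ t-lh>0}p_s(t-lh),\qquad X(t)=N^{-1/2}\sum_sP_s(t)c_s .$$
Thus $X(t)=X(t-h)+hb(t)$ for $t>0$. Up to a common shift and an error $o(1)$, the score of $s$ at its owner's turns is
$$x_s(t)=U_s(0)-\sqrt N\,\langle c_s,X_{-i}(t)\rangle .$$
We use this formula at all turns, and extend these processes as step functions.

Let $V(X)=(1+\|X\|^2)^{1/2}$. The best unused strategy should score about $kV(X_{-i})$. Selecting it uses up all the freedom that $S$ choices offer, so it should be typical in every other respect. This suggests the following.

*Definition 6:* Given the users' actual choices, the *ideal game* replaces the used strategies and their initial scores, in order of birth, by
$$c_s=e_s-\frac{k}{\sqrt N}\frac{X_s}{V(X_s)},\qquad U_s(0)=\frac{k}{V(X_s)},\qquad X_s=X_{-i}(u_s), \tag{3}$$
where the $e_s$ are orthonormal and $X_s$ is formed from the ideal vectors.

*Proposition 7:* Fix $h$ and $T$. W.h.p., uniformly over $t\le T$:

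(i) The real profile is diffuse, and the real and ideal frustrations differ by $o(1)$.

(ii) All but $o(N)$ users are *regular*, in the following sense. At each of their turns, the penalized ideal score of the chosen strategy is, up to $o(1)$, at least $kV(X_{-i}(t))$ and at least that of every strategy they have used before.

(iii) If the ideal frustration is bounded away from zero, the real gap is
$$\frac1N\sum_i\max\Big(k\sqrt R,\max_{s\text{ used by }i}f_s\Big)-(1-R)+o(1),$$
with ideal quantities on the right.

The proof is in appendix B.

For the rest of sections IV and V, *all quantities are ideal*. Constants depend only on $k$ and $T$, and $h$ is small. Since $h$ is fixed as $N\to\infty$, we suppress uniform $o(1)$ errors. These include the contribution of any one user and of all irregular users, because each turn has weight $1/N$ and the interactions below are bounded. We abbreviate $N^{-1}\sum_s$ to $\sum^\circ_s$, and call the normalized size of a set of strategies its *mass*.

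Define
$$\Lambda=V(X),\qquad v=\frac{\langle X,b\rangle}{\Lambda},\qquad a=\frac{R-v^2}2\ge0,$$
$$D_s=x_s-k\Lambda,\qquad z_s(t)=\frac{D_s(t)-D_s(t-h)}h .$$
Thus $D_s$ is the *lead* of $s$ over the unused strategies, and $D_s(u_s)=0$. Let $\chi(t)$ indicate that $t>0$ and that a strategy is born at turn $t$. Then $\phi(t)=h^{-1}\int_{t-h}^t\chi$ is the mass born in the last round.

*Lemma 8:* We have $z_s=f_s-kv+O(h)=O(1)$. If $|t-t'|\le h$, then $\Lambda(t)-\Lambda(t')=O(h)$ and
$$|D_s(t)-D_s(t')|\le Ch\,(|t-u_s|+h). \tag{4}$$
For $t>0$,
$$\begin{aligned}D_s(t-h)&=-kh^2a(t)/\Lambda(t)+O(h^3)&&\text{if }u_s=t,\\ D_s(t)&=kh^2\big(\phi(t)-a(t)\big)/\Lambda(t)+O(h^3)&&\text{if }u_s=t-h.\end{aligned} \tag{5}$$
Finally, let $J_s(t)=\big(P_s(t)-D_s(t)+k/\Lambda(u_s)\big)/\Lambda(t)$. Then, for $s<s'$ with different owners,
$$-N\langle c_s,c_{s'}\rangle=kJ_s(u_{s'})-k^2,\qquad v(t)+k={\textstyle\sum^\circ_s}\,p_s(t)J_s(t). \tag{6}$$

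*Proof:* By (3), $\|b\|\le1+k$. If $|t-t'|\le h$, a user's lists of strategies counted by $P(t)$ and $P(t')$ differ by at most one entry at each end. Hence $\sum^\circ_s|P_s(t)-P_s(t')|\le2h$ and $\|X(t)-X(t')\|\le Ch$.

For $s<s'$ put $K(s,s')=k\sqrt N\langle e_s,X_{s'}\rangle/V(X_{s'})$. Let $O_s(t)=\sum^\circ_{s'>s}K(s,s')P_{s'}(t)$; this is the Onsager reaction of later strategies to $s$. Expanding $X_{s'}$ with (3) gives
$$K(s,s')=k\big(P_s(u_{s'})-O_s(u_{s'})\big)/\Lambda(u_{s'})$$
for different owners; for equal owners the term $P_s$ is absent. The mass held at any time is at most one, so the discrete Gronwall inequality yields
$$|K(s,s')|\le C(u_{s'}-u_s+h),\qquad |O_s(t)|\le C(|t-u_s|+h)^2 .$$
Substituting (3) in the definition of $x_s$, with $u=u_s$, we find
$$D_s(t)=O_s(t)-k\big[V(X(t))-V(X(u))-\langle\nabla V(X(u)),X(t)-X(u)\rangle\big].$$
The first three derivatives of $V$ are bounded, which gives (4) and the statements before it.

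The second derivative of $V$ at $X$ in the direction $b$ is $2a/\Lambda$. Also $O_s(u-h)=0$, and $K(s,s')=kh/\Lambda+O(h^2)$ when $u_+<u_{s'}\le u+h$. This proves (5).

Lastly, $\sqrt N\langle c_s,X(t)\rangle=P_s(t)+k/\Lambda(u)-x_s(t)=\Lambda(t)(J_s(t)-k)$. Together with $c_s\perp e_{s'}$ for $s<s'$, this gives (6). ∎

### B. Keeping Track of the Leads

Until the end of section V, we only consider times before the first return of a regular user to an abandoned strategy. We will see that there is no such return. At its turn, a regular user holding $s$ therefore either keeps it, with $D_s\ge0$, or replaces it with an unused strategy, with $D_s\le0$. By (4), held strategies have $D_s\ge-Ch$ at all times.

We count births of the initial round at time $0$, so that $dQ_t$ is a probability measure on $[0,t]$. Put
$$\bar\Lambda(t)=1+\int_0^tv,\qquad Z(t)=\int_0^t(1-R-kv),\qquad Z_t(u)={\textstyle\sum^\circ_{u_s\le u}}\,p_s(t)D_s(u),$$
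$$\omega_t(u)=\frac1{\bar\Lambda(u)}\Big(\int_0^uQ_t+k\int\frac{dQ_t}{\bar\Lambda}\Big).$$

*Lemma 9:* We have $\bar\Lambda=\Lambda+O(h)$ and, for $0\le u\le t$,
$$Z_t(t)=Z(t)+O(h),\qquad -Ch\le Z_t(u)\le Z(u)+Ch, \tag{7}$$
$$v(t)+k=\omega_t(t)-Z(t)/\bar\Lambda(t)+O(h). \tag{8}$$

*Proof:* The first claim follows by integrating $\Lambda(t)-\Lambda(t-h)=hv(t)+O(h^2)$. Next,
$$Z_t(t)-Z_{t-h}(t-h)=h(1-R-kv)(t)+O(h^2)+{\textstyle\sum^\circ_s}\big(p_s(t)-p_s(t-h)\big)D_s(t-h).$$
If $s$ is dropped at turn $t'$, then $D_s(t'-h)\ge0\ge D_s(t')$. By (4), this switch contributes $O(h(t'-u_s)/N)$ to the last sum. A user's lifetimes add up to at most $T+h$, so these sums total $O(h)$ over all rounds. Moreover, $Z_t(t)$ varies by $O(h)$ within a round. Summing over rounds and averaging over the position within a round gives the first part of (7).

A strategy born by time $u$ and held at $t$ was also held at $u$. This gives the second part. Finally, (8) follows from (6), since $P_s(t)=t-u_s+O(h)$ for held strategies. ∎

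### C. The Gain from Switching

It is convenient to measure efficiency by
$$E=k+(1-R)/k,\qquad E(0)=k .$$

*Lemma 10:* For $t\ge h$ we have $\phi(t)\ge\inf_{t'\le t}a(t')-Ch$. For all $t$,
$$E(t)\ge k+2\int_0^t\frac{a^2-(a-\phi)_+^2}{\bar\Lambda}-Ch. \tag{9}$$

*Proof:* Suppose that the mover replaces $s$ by $s'$ at turn $t$. Then $E$ increases by $2(f_{s'}-f_s)/(kN)$, and
$$h(f_{s'}-f_s)=(D_{s'}-D_s)(t)+(D_s-D_{s'})(t-h)\ge-D_s(t)-D_{s'}(t-h).$$
Both terms on the right are nonnegative, the second by convexity of $V$. This is the improvement principle of alternating fictitious play [14]. In particular $R$ decreases, so $a\le1/2$. A strategy of negative lead must be dropped, and turns are $h/N$ apart. Hence (5) gives
$$E(t)\ge k+2\int_0^t\frac{a\,\chi+(a-\phi)_+\,\chi(\cdot-h)}{\bar\Lambda}-Ch. \tag{10}$$

Call a turn a *retention* if the mover keeps a strategy of age $h$. By (5), $\phi\ge a-Ch$ at a retention, and $\phi$ can decrease at no other turn. If there has been no retention by time $t\ge h$, then $\phi(t)=1$. This proves the first claim.

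We now replace $\chi$ by $\phi$ in (10). The function
$$\bar\Lambda(t)\omega_t(t)={\textstyle\sum^\circ_s}\,p_s(t)\big(t-u_s+k/\bar\Lambda(u_s)\big)$$
has total variation $O(1)$, because a switch changes it by $O(1/N)$ times the lifetime of the dropped strategy. By (8) and the monotonicity of $R$, we can write $a=\hat a+O(h)$ with $\hat a$ of total variation $O(1)$.

For large $C_0$, the function $(\hat a-C_0h-\phi)_+$ vanishes at retentions. It can therefore increase only through $\hat a$, and it too has total variation $O(1)$. The primitives of $\chi-\phi$ and $\chi(\cdot-h)-\phi$ are $O(h)$, so integration by parts shows that the replacement costs $O(h)$. Finally,
$$\phi\big(a+(a-\phi)_+\big)\ge a^2-(a-\phi)_+^2 .\qquad∎$$

## V. The Learning Curve

### A. The Available Efficiency

We next bound $E$ from above. Let $\sigma$ solve the Riccati equation
$$\sigma'=\frac{(1-\sigma v)^2}{2\bar\Lambda},\qquad\sigma(0)=k,$$
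and define
$$H(t)=\frac{(\sigma(t)-\omega_t(t))^2}{\sigma(t)}+2\int_0^t\bar\Lambda\Big(\omega_t'-\frac{(1-\sigma v)\,\omega_t}{2\bar\Lambda\sigma}\Big)^2,\qquad L(t)=\int\frac{Z_t}{\bar\Lambda}\,dQ_t .$$
Primes on functions with a subscript $t$ refer to their argument.

*Lemma 11:* As long as $\sigma$ is finite, $\sigma-E=H+2L+O(h)$.

*Proof:* Write $\omega=\omega_t$ and $Q=Q_t$. Summing the first identity in (6) over pairs of held strategies gives
$$E+2L+O(h)=2\int\omega\,dQ-\frac{\omega(0)^2}k=2\omega(t)-2\int_0^tQ\omega'-\frac{\omega(0)^2}k .$$
Since $Q=\bar\Lambda\omega'+v\omega$, Legendre's completion of the square reads
$$2Q\omega'=\Big(\frac{\omega^2}\sigma\Big)'+2\bar\Lambda\Big(\omega'-\frac{(1-\sigma v)\omega}{2\bar\Lambda\sigma}\Big)^2 .$$
On integration, the terms at $0$ cancel because $\sigma(0)=k$. ∎

Put $\varepsilon(t)^2=h+\sup_{t'\le t}H(t')$. We work up to the first time that $\varepsilon$ exceeds a small constant $\varepsilon_0$. Until then $\sigma$ is bounded, since $\omega_t$ is. Set
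$$\gamma=\sigma-E,\qquad w=v+k-\sigma,\qquad\text{so that}\quad Z'=-k(\gamma+w),$$
$$r_t(u)=\int_{(u,t]}\frac{dQ_t}{\bar\Lambda},\qquad\rho_t(u)=\frac{a_*(u)\mu(u)}{\Lambda_*(u)\mu(t)} .$$

*Lemma 12:* At time $t$, with $\varepsilon=\varepsilon(t)$:

(i) $|Z|\le Ct\varepsilon$ and $|\gamma|+|w|\le C\varepsilon$. The quantities $\bar\Lambda,v,R,a$ are within $C\varepsilon$ of $\Lambda_*,v_*,R_*,a_*$. If $t\ge h$, then $(a-\phi)_+\le C\varepsilon$.

(ii) In $L^2[0,t]$, the functions $\omega_t'$ and $r_t$ are within $C\varepsilon$ of $\rho_t$, and $Q_t$ is within $C\varepsilon$ of $(1-a_*)\mu/\mu(t)$.

(iii) Every strategy born by time $t$ has $z_s\le C\varepsilon$ and $D_s\le C\varepsilon$. If it is still held, then $|z_s|\le C\varepsilon$.

*Proof:* (i) By (7), (8) and lemma 11, $|\gamma|+|w|\le C(\varepsilon+\sup_{[0,t]}|Z|)$. Gronwall's inequality applied to $Z'=-k(\gamma+w)$ gives the first two bounds. Thus $(\bar\Lambda,\sigma-k)$ solves (2) up to an error $O(\varepsilon)$, which gives the next claim. The last one follows from lemma 10, because $a_*$ decreases.

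(ii) By the definition of $H$, the function $\omega_t$ solves
$$\omega'=\frac{a_*\,\omega}{\Lambda_*(v_*+k)},\qquad\omega(t)=v_*(t)+k,$$
with errors $O(\varepsilon)$ in $L^2$ and in the terminal value. The exact solution is $(v_*+k)\mu/\mu(t)$, and its derivative is $\rho_t$. This proves the claims for $\omega_t'$ and for $Q_t=\bar\Lambda\omega_t'+v\omega_t$. Next,
$$r_t(u)=\frac1{\bar\Lambda(t)}-\frac{Q_t(u)}{\bar\Lambda(u)}+\int_u^t\frac{Q_tv}{\bar\Lambda^2}.$$
Inserting the limiting functions on the right gives $\rho_t(u)$: the values at $u=t$ agree, and so do the derivatives, since $\mu'=a_*v_*\mu/\Lambda_*$.

(iii) Let $u=u_s$. By (4), $P_s(u')-D_s(u')=\int_u^{u'}(p_s-z_s)+O(h)$. Use (6) to sum the interactions of $s$ with the older and the younger held strategies, and subtract (8). The result is
$$\frac{z_s(t)}k=\int_u^t\big[(p_s-z_s)r_t-\omega_t'\big]+\frac{Z(t)}{\bar\Lambda(t)}-\frac{Z_t(u)}{\bar\Lambda(u)}+O(h). \tag{11}$$
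By (i) and (ii), $z_s=-kI/\mu+O(\varepsilon)$, where $I(t)=\int_u^t(a_*\mu/\Lambda_*)(1-p_s+z_s)$. Hence
$$I'=\frac{a_*\mu}{\Lambda_*}(1-p_s)-\frac{ka_*}{\Lambda_*}I+O(\varepsilon).$$
So $I\ge-C\varepsilon$ always, and $|I|\le C\varepsilon$ while $p_s=1$. This bounds $z_s$, and $D_s(t)=\int_u^tz_s+O(h)$. ∎

### B. Matching the Two Bounds

By lemmas 10 and 12,
$$\gamma(t)\le\int_0^t\frac{(1-\sigma v)^2-(R-v^2)^2}{2\bar\Lambda}+C\int_0^t\varepsilon^2+Ch .$$
The definitions give the exact identity
$$(R-v^2)-(1-\sigma v)=(k-v)w+k\gamma=\frac{v-k}kZ'+v\gamma .$$
The first integrand is therefore $-\kappa Z'-2a_*v_*\gamma/\Lambda_*+O(\varepsilon^2)$, where
$$\kappa=\frac{2a_*(v_*-k)}{k\Lambda_*}.$$
We have $\gamma\ge-Ch$ by lemma 11 and (7). Integrating by parts, we obtain
$$H(t)+2L(t)+\kappa(t)Z(t)\le\int_0^t\kappa'Z+C\int_0^t\varepsilon^2+Ch. \tag{12}$$

The term $2L$ will contribute $2a_*Z/\Lambda_*$, leaving $Z$ with the coefficient $2a_*v_*/(k\Lambda_*)$ on the left. This coefficient vanishes at $t=0$, so small times require a sharper estimate. Put $\Sigma(t)=\int_0^t|Z|$. Since $Z\ge-Ch$, we may interchange $Z$ and $|Z|$ at a cost $O(h)$.

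*Lemma 13:* For $t$ below a small constant,
$$2L(t)\ge\frac{2a_*(t)}{\Lambda_*(t)}Z(t)+\Big(\frac k2-Ct\Big)\Sigma(t)-C\sqrt t\,\varepsilon(t)^2-Ch .$$

*Proof:* Write $\varepsilon=\varepsilon(t)$. Suppose that $\tau\le t$, that $g(0)=0$ and that $g$ is $C\varepsilon$-Lipschitz. Then Fubini's theorem and lemma 12(ii) give
$$\int\frac g{\bar\Lambda}\,dQ_\tau=\int_0^\tau g'r_\tau=\rho_\tau(\tau)g(\tau)-\int_0^\tau\rho_\tau'g+O(\sqrt\tau\,\varepsilon^2). \tag{13}$$
With $g=|Z|$ and (7), this shows that
$$L(\tau)\le C\big(|Z(\tau)|+\Sigma(t)+\varepsilon^2\big). \tag{14}$$
By lemma 12(iii), $Z_t$ is also such a function, up to $O(h)$. Since $a_*'(0)=-k/4$ and $\mu'(0)=\Lambda_*'(0)=0$, we have $-\rho_t'=k/4+O(t)$. In view of (13), it remains to prove that
$$Z(u)-Z_t(u)\le Ct|Z(u)|+C\Sigma(t)+C\varepsilon^2\qquad(u\le t). \tag{15}$$

Let $Y_\tau(u)=\int_u^\tau(r_\tau-\omega_\tau')$. For $s$ held at $\tau$, we have
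$$\int_{u_s}^\tau z_sr_\tau=\int_{(u_s,\tau]}\frac{D_s}{\bar\Lambda}\,dQ_\tau+O(h)\ge-Ch .$$
So (11) gives $z_s(\tau)\le kY_\tau(u_s)+C|Z(\tau)|+Ch$. Averaging (11) over the held strategies also gives
$$k\int Y_\tau\,dQ_\tau=Z'(\tau)+2kL(\tau)-kZ(\tau)/\bar\Lambda(\tau)+O(h). \tag{16}$$

Up to $O(h)$, the left side of (15) is the total lead at time $u$ of the strategies held at $u$ but not at $t$. It is therefore at most
$$k\int_0^u\!\!\int_0^\tau(r_\tau-\omega_\tau')(Q_u-Q_t)\;d\tau+C\Sigma(t)+Ch .$$
In $L^2[0,\tau]$, lemma 12(ii) gives $r_\tau-\omega_\tau'=O(\varepsilon)$ and
$$Q_u-Q_t=\theta(\tau)Q_\tau+O(\varepsilon),\qquad\theta(\tau)=\mu(\tau)\Big(\frac1{\mu(u)}-\frac1{\mu(t)}\Big).$$
The inner integral thus equals $\theta(\tau)\int Y_\tau\,dQ_\tau+O(\varepsilon^2)$. Here $\theta\ge0$ and $\theta+|\theta'|\le Ct$. Insert (16), integrate $\theta Z'$ by parts and use (14). This yields (15). ∎

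*Proof of theorem 3:* Near $t=0$,
$$\kappa'=\frac k2+\frac1{2k}+O(t),\qquad\kappa+\frac{2a_*}{\Lambda_*}=\frac{2a_*v_*}{k\Lambda_*}=\frac t{2k}+O(t^2).$$
Hence (12) and lemma 13 give
$$H+(1-Ct)\frac{t\Sigma'}{2k}\le(1+Ct)\frac\Sigma{2k}+C\sqrt t\,\varepsilon^2+Ch .$$
Take $t\le t_0$, with $t_0$ a small constant. Passing to the running supremum shows that $\varepsilon^2\le C(\Sigma+h)$. Substituting this back, and decreasing $t_0$ if needed, we get
$$t\Sigma'\le2(\Sigma+C_1h).$$
Lemma 12(i) also gives $\Sigma'\le Ct\sqrt{\Sigma+h}$, so $\Sigma\le Ch$ up to time $h^{1/4}$. From then on, $(\Sigma+C_1h)/t^2$ does not increase. Therefore $\Sigma+\varepsilon^2\le C\sqrt h$ up to time $t_0$.

For $t\ge t_0$, we keep only the contribution to $L$ of the strategies born in the last round. This gives
$$L\ge\phi Z/\bar\Lambda-Ch\ge(a_*/\Lambda_*-C\varepsilon)Z-Ch .$$
If $\varepsilon_0$ is small, the coefficient of $Z$ on the left of (12) is now bounded below by a positive constant. Consequently,
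$$H(t)+|Z(t)|\le C\sqrt h+C\int_{t_0}^t\big(|Z|+\varepsilon^2\big),$$
and Gronwall's inequality yields $\varepsilon\le Ch^{1/4}$.

It remains to lift our two restrictions on time. A single turn changes $H$ by $o(1)$, so $\varepsilon$ cannot reach $\varepsilon_0$ when $h$ is small. A first return by a regular user would require $D_s\ge\zeta$. By (4) and lemma 12(iii), $D_s=O(h^{1/4})$ at that turn, which is less than $\zeta$ if the constant in the theorem is large enough.

The estimates thus hold on all of $[0,T]$. Lemma 12 and proposition 7 give the claims on $R$, $Q_t$, diffuseness and returns. Every used strategy has $f_s\le kv+C\varepsilon\le k\sqrt R+C\varepsilon$, so proposition 7(iii) gives the claim on $G$. ∎

## VI. Conclusions

For the rule of definition 2, in the regime (1) and for small steps, the performance of learning is governed by (2). The reason is visible in lemma 12: almost no strategy ever builds an appreciable lead over the unused ones. Users remain nearly indifferent, and their frustration falls only to the level at which indifference can be sustained. This is the worst level allowed for diffuse pure equilibria, and the curve approaches it logarithmically. By contrast, users who join one at a time and choose greedily reach the better level $R_g$ in a single round.

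The result has definite limits. We have not treated $\zeta=0$, simultaneous updates or zero initial scores, and the proof uses both the order of turns and the absence of returns. Nor does it describe $t\to\infty$ in a game of fixed size, so it does not by itself settle theorem 11 of [1]. Finally, proposition 5 leaves open whether non-diffuse equilibria can be worse than $R_\infty$.

## Appendix A
### The Best of Many Strategies

In the appendices, quantities refer to the real game. Constants may also depend on $h$ and on the node strengths. Let $\psi$ be the log-moment generating function of one strategy entry. Its Hessian is bounded, and
$$\big|\psi(\theta)-\tfrac12|\theta|^2\big|+|\theta|\,|\nabla\psi(\theta)-\theta|\le C|\theta|^2\min(1,|\theta|). \tag{17}$$

*Lemma 14:* Let $\iota\in\{0,1\}$, and let $X$ be deterministic with $\ell=(\iota+\|X\|^2)^{1/2}$ in a fixed compact subset of $(0,\infty)$. Let $x^*$ be the maximum of at least $S/2$ independent copies of $x=\iota U(0)-\sqrt N\langle c,X\rangle$. There is a constant $C$ such that, for each $\delta>0$, the *shortfall*
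$$\Delta=\big((k\ell-C\eta(X))_+-\delta-x^*\big)_+$$
satisfies $\mathbb E\,e^{\Delta\log^2S}\le2$ for large $N$ and $S$.

*Proof:* Let $\Psi(\theta)=(N/d)\log\mathbb E\,e^{\theta xd/N}$. For bounded $\theta\ge0$, (17) gives
$$\Psi=\theta^2\ell^2/2+O(\eta),\qquad\Psi'=\theta\ell^2+O(\eta).$$
Under the corresponding tilted law, $x$ has variance $O(N/d)=o(1)$. Changing measure back,
$$\mathbb P\big(x\ge\Psi'(\theta)-o(1)\big)\ge\exp\big[-(d/N)(\theta\Psi'-\Psi+o(1))\big].$$
Take $\theta=0$ or $\theta\ell=(k-\delta'-C'\eta)_+$, with $\delta'$ a small multiple of $\delta$ and $C'$ large. Since $d/N=2k^{-2}\log S$, one copy exceeds $(k\ell-C\eta)_+-\delta$ with probability at least $S^{-1+c}$, where $c=c(\delta)>0$. Thus $\mathbb P(\Delta>0)\le\exp(-S^c/2)$. For $q$ above a constant, the sub-Gaussian lower tail of $x$ gives $\mathbb P(\Delta>q)\le e^{-cqS}$. Integrating these tails proves the lemma. ∎

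We will use lemma 14 as follows. Fix $O(1)$ strategies per user, and one vector $X$ per user built from these strategies. Conditionally on them, the shortfalls over the users' remaining strategies are independent. Their sum exceeds $\delta N$ with probability at most $2^Ne^{-\delta N\log^2S}$. So *the mean shortfall is $o(1)$ simultaneously over any $S^{O(N)}$ such choices*, with $\delta\to0$ slowly.

*Proof of proposition 5(i):* Take the union over all $S^N$ profiles. If $R_\infty\le R\le2$, use $\iota=0$ and $X=b_{-i}$. This gives
$$G\ge k\sqrt R+R-1-C\eta(b)-o(1)\ge R-R_\infty-C\eta(b)-o(1).$$
If $R>2$, use $X=b_{-i}/\sqrt R$ to get $G\ge R-1-o(\sqrt R)>1/2$. ∎

## Appendix B
### Passing to the Ideal Game

*Proof of proposition 7:* Tildes now denote ideal quantities. A *pattern* records, for each turn so far, whether the mover takes an unused strategy or, if not, which of its earlier ones it takes. There are $e^{O(N)}$ patterns, and a pattern determines the ideal game. A *transcript* is a pattern with $\nu$ births, together with one of at most $S^\nu$ choices of labels for them.

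Call the mover's vector $X_{-i}(t)$ its *forecast*. We only use that it is a *bounded combination*: $N^{-1/2}$ times a sum of previously used strategies of other users, with bounded coefficients determined by the pattern.

*1) A tilted law.* Fix a transcript and put $\Lambda_s=V(\tilde X_s)\ge1$. Under $\mathbb Q$, draw the pairs $(c_s,U_s(0))$ in order of birth, tilting each by $\exp[kd\,x_s/(N\Lambda_s)]$, where $x_s$ is its score at birth. Let $\mathcal Z=d\mathbb Q/d\mathbb P$ and $\varrho_s=V(X_s)/\Lambda_s$. By (17),
$$\log\mathcal Z\ge\log S\,\sum_s\Big[\frac{2x_s}{k\Lambda_s}-\varrho_s^2-C\eta(X_s)\Big]. \tag{18}$$

Under $\mathbb Q$, different signals are independent. Independently of them, $U_s(0)$ is Gaussian with mean $k/\Lambda_s$ and variance $N/d$. The entry $c_s^m$ has conditional mean $\nabla\psi(\theta_s^m)$, where $\theta_s=-kX_s/(\sqrt N\Lambda_s)$.

Put $\xi_s=c_s-\theta_s$. The real vectors are the same linear combinations of the $\xi_s$ as the ideal ones are of the $e_s$. By the discrete Gronwall inequality,
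$$c_s=\xi_s+N^{-1}\sum_{s'<s}O(1)\,\xi_{s'} .$$

*2) Concentration under $\mathbb Q$.* Fix a signal $m$. Each $c_s^m$ is a bounded martingale difference plus a drift $O(|X_s^m|/\sqrt N)$. Azuma's and Gronwall's inequalities show that the $m$-th entry of every bounded combination $X$ has sub-Gaussian norm $O(1)$. Hence, for a small constant $c$,
$$\log\mathbb E_{\mathbb Q}\,e^{cd\,\eta(X)}=o(d). \tag{19}$$

Consider next $F=N^{-1}\sum_{s,s'}A_{ss'}\langle c_s,c_{s'}\rangle$ with bounded deterministic coefficients. Its $m$-th summand is $O(1)+N^{-1/2}\sum_sc_s^m\cdot\Xi_s$, with predictable sub-Gaussian $\Xi_s$. The drift part of this sum is an average of products of sub-Gaussian variables. The martingale part has increments $O(|\Xi_s|/\sqrt N)$, so Hoeffding's supermartingale and Cauchy–Schwarz bound its exponential moments. The summand therefore has sub-exponential norm $O(1)$.

To find its mean, rewrite it in terms of the $\xi_s^m$, again with bounded coefficients. Each $\xi_s^m$ is within $O(1/N)$ in $L^2$ of a martingale difference whose covariance is the identity up to $O(N^{-1/2})$. Thus $\mathbb E_{\mathbb Q}F=\tilde F+o(1)$, and
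$$\log\mathbb E_{\mathbb Q}\,e^{\lambda d(F-\tilde F)}\le d\,(C\lambda^2+o(1))\qquad(|\lambda|\le c). \tag{20}$$
The same holds if $F$ also contains a term $N^{-1}\sum_sA_sU_s(0)$ with bounded $A_s$.

We apply (19) to $b$ and to the next forecast. We apply (20) to their squared norms, to all signed averages of the used strategies' current payoffs $f_s$, and to all signed averages of their scores at their owners' turns. With $\lambda$ on a grid of mesh $1/N$, this makes $e^{O(N)}$ tests.

*3) Transfer to the dynamics.* The *loss* at a turn is the mover's best penalized score minus the chosen one. Let $\mathcal L$ be the total loss along a transcript, and let $\Gamma=3k^{-1}\log S$. Given the strategies and initial scores, the transcript is realized with probability at most $e^{-\Gamma\mathcal L}$. So, for any exponent $\Theta$ in (19) or (20),
$$\mathbb E\big[\mathbf 1\{\text{realized}\}\,e^{\Gamma\mathcal L+\Theta}\mathcal Z\big]\le\mathbb E_{\mathbb Q}e^\Theta .$$
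Apply Markov's inequality and a union bound over transcripts and tests. Since $N=o(d)$, w.h.p. every initial segment of the realized transcript satisfies
$$\Gamma\mathcal L+\log\mathcal Z+\Theta\le\nu\log S+\log\mathbb E_{\mathbb Q}e^\Theta+o(d). \tag{21}$$

For the forecast $X$ of turn $n$, let
$$\delta_n=\big(1-V(X)/V(\tilde X)\big)^2+\eta(X),\qquad\mathcal E_n=N^{-1}\sum_{n'\le n}\delta_{n'} .$$
Suppose that $\delta_{n'}\le1$ for all $n'\le n$. Use appendix A once per round, with $\iota=1$. It shows that each birth has $x_s\ge k\varrho_s\Lambda_s-C\eta(X_s)$, minus its loss, up to errors that total $o(N)$. Substitute this in (18), and note that $2\varrho-\varrho^2=1-(1-\varrho)^2$. Then (21) becomes
$$k^{-1}\mathcal L\log S+\Theta\le\log\mathbb E_{\mathbb Q}e^\Theta+Cd\,\mathcal E_n+o(d).$$
While $\mathcal E_n$ is small, optimizing over $\lambda$ gives, for all the tests,
$$\mathcal L/N+(F-\tilde F)^2+\eta(X)\le C\mathcal E_n+o(1).$$
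In particular, $\delta_{n+1}\le C\mathcal E_n+o(1)$. There are $O(N)$ turns, so induction and Gronwall's inequality show that all these errors are $o(1)$.

*4) The three claims.* Claim (i) is now immediate. The signed averages show that real and ideal scores differ by $o(1)$ in mean absolute value. The mean loss and the mean shortfall are also $o(1)$, so Markov's inequality gives (ii).

The payoffs of used strategies are controlled in the same way. For (iii), it remains to show that the best unused payoff is $k\sqrt R+o(1)$ in mean absolute value. Appendix A, with $\iota=0$, bounds the mean negative deviation.

For the other direction, let each user name one further strategy $c_i'$, and put $\theta_i=-kb_{-i}/(N\tilde R)^{1/2}$. The exponent
$$\Theta=\sum_{i,m}\big[\theta_i^m\cdot c_i'^m-\psi(\theta_i^m)\big]$$
has $\mathbb Ee^\Theta=1$ given the used strategies. Including the at most $S^N$ additional choices in the union bound of (21), we get $\Theta\le N\log S+o(d)$ for all of them. By (17) and $\eta(b)=o(1)$, the mean of their payoffs $f$ is at most $k\sqrt R+o(1)$. ∎

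*Proof of proposition 5(ii):* Let the users join one at a time. Each maximizes $U_s(0)-A\sqrt N\langle c_s,b\rangle$, where $b$ is the aggregate bet so far and $A$ is a large constant. The forecast $Ab$ is a bounded combination, so steps 1–3 above apply. By (3), the value $\mathcal R(\tau)$ of $\|b\|^2$ after $\tau N$ arrivals converges to the solution of
$$\mathcal R'=1-\frac{2kA\mathcal R}{\sqrt{1+A^2\mathcal R}},\qquad\mathcal R(0)=0 .$$
As $A\to\infty$, this equation tends to $\mathcal R'=1-2k\sqrt{\mathcal R}$, and $\mathcal R(1)\to R_g$.

Every profitable deviation decreases $NR+\sum_i\|c_{s_i}\|^2$. Successive deviations therefore end at an exact equilibrium and increase $R$ by at most $o(1)$.

Finally, if $2k\sqrt{R_\infty}\ge1$, then $R_g<1/(4k^2)\le R_\infty$. Otherwise, Jensen's inequality and $R_\infty=1-k\sqrt{R_\infty}$ give
$$\int_0^{R_\infty}\frac{dx}{1-2k\sqrt x}\ge\frac{R_\infty}{1-\frac43k\sqrt{R_\infty}}>1,$$
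so again $R_g<R_\infty$. ∎
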